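# How Many Clusters Does Generalized Total Variation Minimization Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked federated learning trains one model for each node of a graph, using data from a small training set of nodes. The models are coupled by their generalized total variation (GTV), which is built from a penalty norm and is meant to pool the nodes into few clusters. We ask whether it does so on every graph: is there always a solution whose number of distinct models is bounded in terms of the size of the training set? We answer this question for every norm. The answer is yes exactly when the norm is $\ell_1$ in some basis. For every other norm, the smallest training set that can force arbitrarily many clusters has 3, 5 or 6 nodes, and the shape of the unit ball decides which. We also determine the worst-case factor lost by insisting on boundedly many clusters. It equals the projection constant of the dual norm, which is about $\sqrt{2n/\pi}$ for the network Lasso with $n$ weights per model.

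## 1 Introduction

Local datasets held by devices or institutions are often related by a known network. SarcheshmehPour, Tian, Zhang and Jung [1] learn a tailored model at each node by GTV minimization. Their framework accesses data only on a small training set, and their analysis allows any norm as the penalty. The method is expected to find a partition of the network by giving many nodes the same model.

For scalar models this expectation is justified on every graph. With $M$ training nodes, some solution takes at most $M$ values, however large the network is. We ask what remains of this fact for vector-valued models. For which penalty norms does a small training set guarantee few clusters, and what does it cost to impose few clusters otherwise?

### 1.1 Related Work

The analysis in [1] starts from a given partition and finds conditions under which solutions nearly respect it. It covers the network Lasso (nLasso) [2], but does not bound the number of clusters on a general graph. For the $\ell_1$ penalty, such a bound follows from classical work on facility location [3]. In the continuum, [4] shows that extreme points of vectorial total variation balls can be more complicated than in the scalar case.

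The closest results concern extensions of a metric from terminals to additional nodes [5, 6]. Chen and Tan [6] show that 30 clusters suffice for five terminals, while with six terminals any bounded number of clusters can lose a factor $1+10^{-18}$. This corresponds to a single family of penalties, the max norm in sufficiently high dimension. We use their five-terminal theorem. We are not aware of an earlier classification for general norms.

Our proofs borrow several ideas. Minimal triples without a median appear in Karzanov's hardness proofs [7]. Passing to a minimal set of values and to random maps is standard for valued constraint problems [8]. The rank-one structure of piece-wise constant maps is exploited in [9]. Projection constants give lower bounds for vertex sparsifiers without additional nodes in [10].

### 1.2 Contribution

This paper makes three contributions.

- We introduce the critical training set size of a penalty and compute it for every norm (Theorem 1). Three nodes are critical unless the unit ball is a Hanner polytope, four nodes are never critical, and a whole class of norms is critical at five.
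- We give a rounding step that turns any solution into one with boundedly many clusters, without changing the training error (Algorithm 1).
- We show that this step has the optimal worst-case approximation factor for every norm (Theorem 2).

**Notation.** We write $\ell_p^n$ for $\mathbb R^n$ with the $p$-norm, and identify linearly isometric spaces. In particular $\ell_1^2=\ell_\infty^2$. The products $Y\oplus_1Y'$ and $Y\oplus_\infty Y'$ carry the sum and the maximum of the two distances. A subspace is *1-complemented* if it is the range of a linear projection of norm one. We put $t_+=\max(t,0)$.

## 2 Problem Formulation

### 2.1 Generalized Total Variation Minimization

Consider a finite undirected empirical graph $(\mathcal V,\mathcal E)$ with edge weights $A_{ij}>0$ and a nonempty training set $\mathcal M\subseteq\mathcal V$. Networked weights $w$ assign a vector $w^{(i)}\in\mathbb R^n$ to each node. For a norm $\phi$ on $\mathbb R^n$ and $\lambda>0$, GTV minimization minimizes

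$$\Phi(w)=\sum_{i\in\mathcal M}\mathcal L^{(i)}(w^{(i)})+\lambda\|w\|_{\rm GTV},\qquad \|w\|_{\rm GTV}=\sum_{\{i,j\}\in\mathcal E}A_{ij}\,\phi(w^{(i)}-w^{(j)}).\tag{1}$$

The local losses are non-negative and, as in [1, Assumption 1], smooth and strongly convex. An *instance* consists of the graph, the training set, the losses and $\lambda$.

### 2.2 Counting Clusters

A *cluster* of $w$ is the set of all nodes sharing one weight vector. Let $\#w$ be the number of clusters. Let $N_\phi(M)$ be the least $B$, possibly infinite, such that every instance with at most $M$ training nodes has a solution with $\#w\le B$. The *critical training set size* is

$$M^*(\phi)=\inf\{M:N_\phi(M)=\infty\}.$$

With $M^*(\phi)$ training nodes, suitable instances force every solution to have more than any prescribed number of clusters.

We may also accept approximate solutions. The *price of clustering* $P(\phi)$ is the infimum of all $C\ge1$ with the following property. For every $M$ there is a finite $B$ such that every instance with at most $M$ training nodes admits $w$ with

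$$\#w\le B\quad\text{and}\quad\Phi(w)\le C\min\Phi.\tag{2}$$

## 3 A Distributed Rounding Algorithm

The rounding step uses vectors $u_k,\nu_k\in\mathbb R^n$ such that

$$I=\sum_{k=1}^Ju_k\nu_k^T,\qquad\sum_{k=1}^J\phi(u_k)\,|\nu_k^Tv|\le C\phi(v)\quad\text{for all }v\in\mathbb R^n.\tag{3}$$

**Algorithm 1** (Rounding of networked weights)

*Input:* a solution $\hat w$ of (1) and a decomposition (3).

1. For each $k$, sort the values $\nu_k^T\hat w^{(i)}$, $i\in\mathcal M$. Draw a uniform threshold in each gap between consecutive values.
2. Broadcast the values and thresholds. Let $r_k(t)$ be the listed value that no threshold separates from $t$, rounding down at a threshold.
3. Each node $i$ outputs $w^{(i)}=\sum_ku_k\,r_k(\nu_k^T\hat w^{(i)})$.

Each gap contributes to $\mathbb E|r_k(s)-r_k(t)|$ the length of its part between $s$ and $t$. Hence

$$\mathbb E|r_k(s)-r_k(t)|\le|s-t|.\tag{4}$$

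By (3), the training nodes keep their weights and $\mathbb E\|w\|_{\rm GTV}\le C\|\hat w\|_{\rm GTV}$. Some outcome therefore satisfies (2) with $B=M^J$.

Let $\gamma(\phi)$ be the infimum of the constants $C$ in (3). It is the constant for factoring the identity of $(\mathbb R^n,\phi)$ through spaces $\ell_1^J$. By transposition, it is the *absolute projection constant* of the dual space [11].

## 4 Geometric Aspects

Our classification uses two families of norms.

**Definition.** A *Hanner* space is built from copies of $\mathbb R$ by repeated use of $\oplus_1$ and $\oplus_\infty$. A *block-max* space has the form $\ell_\infty^{n_1}\oplus_1\dots\oplus_1\ell_\infty^{n_k}$.

Thus $\ell_1^n$ is block-max, and every block-max space is Hanner.

**Theorem 1.** *For every normed space $X=(\mathbb R^n,\phi)$,*

$$M^*(\phi)=\begin{cases}3&\text{if $X$ is not Hanner,}\\5&\text{if $X$ is Hanner but not block-max,}\\6&\text{if $X$ is block-max but not $\ell_1^n$,}\\\infty&\text{if $X=\ell_1^n$.}\end{cases}$$

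*Every Hanner norm has $N_\phi(4)\le12$. In the third case, no finite $B$ guarantees (2) for six training nodes with $C<6/5$. In the last case $N_\phi(M)\le M^n$, and $N_\phi(M)\ge(M-2^n)^n$ for $M\ge2^n+2$.*

The bound $B$ in the definition of $P(\phi)$ may grow arbitrarily fast with $M$. This freedom gives no improvement over Algorithm 1.

**Theorem 2.** *For every norm $\phi$ on $\mathbb R^n$, the price of clustering is $P(\phi)=\gamma(\phi)$.*

All lower bounds hold already for losses of the form $\kappa\|w^{(i)}-a_i\|_2^2$. They concern worst-case graphs, so they are consistent with the guarantees of [1] for graphs with a suitable partition. The proofs are in Appendices A–C.

## 5 Some Special Cases

Each case of Theorem 1 contains familiar penalties.

| Penalty | $M^*$ |
|---|---|
| $\ell_p$ norm with $1<p<\infty$ and $n\ge2$, including nLasso | 3 |
| Largest column $\ell_1$ norm of a weight matrix with at least 3 rows and 2 columns | 5 |
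| Sum of max norms over disjoint groups, one of size at least 3 | 6 |
| $\ell_1$ norm | $\infty$ |

Theorem 2 combines with known projection constants [11, 12]. For nLasso,

$$P(\|\cdot\|_2)=\frac{n\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}\sim\sqrt{2n/\pi},$$

which is $4/\pi$ in the dimension $n=2$ used in the experiments of [1]. Every norm satisfies $P(\phi)\le\sqrt n$, by the Kadec–Snobar theorem. Thus nLasso is within a constant factor of the worst possible norm. The price equals one only for $\ell_1^n$.

## 6 Conclusion

Up to a change of basis, $\ell_1$ is the only penalty norm for which the training set size bounds the number of clusters on every graph. Every other norm loses this property at three, five or six training nodes. We leave open the exact price for a fixed training set size. In particular, we do not know whether it always exceeds one at the critical size in the first two cases of Theorem 1.

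## A Reduction to Random Maps

Write $d(x,y)=\phi(x-y)$. For $a=(a_1,\dots,a_M)$, the *pinned problem* minimizes the GTV with the $i$th training node fixed at $a_i$. Denote its value on a given graph by $h(a)$. We call $a$ *$(B,C)$-compressible* if every graph admits pinned weights with $\#w\le B$ and $\|w\|_{\rm GTV}\le Ch(a)$. Components without training nodes can copy a training node and will be ignored.

**Lemma 1.**

1. *If all tuples of length at most $M$ are $(B,1)$-compressible, then $N_\phi(M)\le B$.*
2. *If (2) is attainable for all instances with losses $\kappa\|\cdot-a_i\|_2^2$, $\kappa>0$, then $a$ is $(B,C)$-compressible.*
3. *A $(B,C)$-compressible tuple in a 1-complemented subspace is $(B,C)$-compressible within that subspace.*

*Proof.* For the first claim, pin the training nodes at their values in a solution of (1). Every pinned minimizer then solves (1).

For the second, fix a graph, take $\lambda=1$ and let $\kappa\to\infty$. Weights satisfying (2) have $\Phi(w)\le Ch(a)$. They stay bounded and converge to $a$ on the training set. Any limit point has at most $B$ values and GTV at most $Ch(a)$.

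For the third, apply the projection at every node. ∎

**Lemma 2.** *Let $a$ consist of at least two distinct points, without repetitions, and be $(B,C)$-compressible.*

1. *There is a compact ball $\mathcal B$ such that every finite set $Z$ containing the $a_i$ has a random map $\pi:Z\to\mathcal B$ that fixes the $a_i$, takes at most $B$ values, and satisfies*
$$\mathbb E\,d(\pi x,\pi y)\le C\,d(x,y)\quad\text{for }x,y\in Z.\tag{5}$$
2. *If $C=1$, there is a finite set $F$ containing the $a_i$ such that every finite $Z\supseteq F$ has a random map $\pi:Z\to F$ that fixes $F$ pointwise and satisfies (5).*

*Proof.* **Step 1.** Let $\Delta=\max_id(a_i,a_1)$. Pinned weights with at most $B$ values miss one of the shells
$$\{x:2^k\Delta<d(x,a_1)\le2^{k+1}\Delta\},\qquad 0\le k<B.$$
Moving all values beyond that shell to $a_1$ lengthens no edge. We may therefore keep all values in the ball $\mathcal B$ of radius $2^B\Delta$ around $a_1$.

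Consider the maps $Z\to\mathcal B$ that fix the $a_i$ and have at most $B$ values. Their distance vectors $(d(\pi x,\pi y))_{x,y}$ form a compact set. If no convex combination satisfied (5), separation would give $A_{xy}\ge0$ with
$$\sum A_{xy}\,d(\pi x,\pi y)>C\sum A_{xy}\,d(x,y)$$
for all these maps. On the graph with nodes $Z$ and edge weights $A_{xy}$, the right side is at least $Ch(a)$. This contradicts compressibility.

**Step 2.** Let $C=1$. For each graph, consider the tuples in $\mathcal B^B$ that contain all values of some pinned minimizer. They form a nonempty closed set. Finitely many such sets have a common element, as we see by gluing the graphs at their training nodes. By compactness, one finite set $F$ contains the values of a pinned minimizer on every graph. Choose such an $F$ of least cardinality.

Separation now gives a random $\pi:Z\to F$ that fixes the $a_i$ and satisfies (5). Discard outcomes of probability zero. If $w$ is an $F$-valued minimizer, then $\mathbb E\|\pi\circ w\|_{\rm GTV}\le h(a)$, so every outcome of $\pi\circ w$ is a minimizer. By minimality of $F$, the restriction $\sigma=\pi|_F$ is always a permutation.

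A permutation preserves the sum of the pairwise distances in $F$. With (5), this gives $\mathbb E\,d(\sigma x,\sigma y)=d(x,y)$. It also preserves the sum of their squares, so all variances vanish. Hence $\sigma$ is an isometry, and $\sigma^{-1}\circ\pi$ is the required map. ∎

The next lemma extracts rank-one decompositions from the random maps. Let $\Omega=(0,1)^n$.

**Lemma 3.** *Under the hypothesis of Lemma 2, there is a Lipschitz map $f:\overline\Omega\to\mathbb R^n$ with $d(f(x),a_i)\le Cd(x,a_i)$ for all $x,i$, and with the following property. Define the matrix $T$ by*

$$Te_j=\int_{\{x\in\overline\Omega:\,x_j=0\}}\big(f(x+e_j)-f(x)\big)\,dx.$$

*For every $\varepsilon>0$ there is a finite sum $T'=\sum_ku_k\nu_k^T$ with*

$$\|T'-T\|\le\varepsilon,\qquad\sum_k\phi(u_k)|\nu_k^Tv|\le(C+\varepsilon)\phi(v)\quad\text{for all }v.\tag{6}$$

*Proof.* We use standard facts about functions of bounded variation (BV) [13, Chs. 3–4]. Bounded sets of $BV(\Omega;\mathbb R^n)$ are relatively compact in $L^1$, and variation is lower semicontinuous. If $g\in BV$ takes finitely many values, then $Dg$ is $u\nu^T$ times surface measure on the jump set, where $u$ is the jump and $\nu$ the unit normal.

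**Step 1.** Apply Lemma 2(1) to the $a_i$ together with the grid $N^{-1}\mathbb Z^n\cap\overline\Omega$. Put $g_N(x)=\pi(\lfloor Nx\rfloor/N)$. Then
$$\mathbb E\,d(g_N(x),g_N(y))\le Cd(x,y)+O(1/N),$$
and likewise $\mathbb E\,d(g_N(x),a_i)\le Cd(x,a_i)+O(1/N)$. Along a subsequence, $\mathbb Eg_N$ converges uniformly to a Lipschitz map $f$ with the stated distance bounds.

There are $O(N^n)$ grid faces, each with area $N^{1-n}$ and expected jump $O(1/N)$. So the expected BV norms of $g_N$ are bounded and their laws are tight in $L^1$. Let $g$ be a limit in law along a further subsequence. Taking at most $B$ values, all in $\mathcal B$, is a closed condition in $L^1$. Thus $g$ has this property almost surely. Moreover $\mathbb E|Dg|(\Omega)<\infty$ and $\mathbb Eg=f$.

**Step 2.** Passing to the limit in (5) gives, for $t>0$,
$$\mathbb E\int_{\Omega\cap(\Omega-tv)}\phi\big(g(x+tv)-g(x)\big)\,dx\le Ct\,\phi(v).$$
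Let $q_g(v)=\int\phi(u)|\nu^Tv|$, integrated over the jump set. This is the $\phi$-variation of the measure $(Dg)v$. The difference quotients converge to that measure as distributions when $t\to0$. Lower semicontinuity and Fatou's lemma yield $\mathbb Eq_g(v)\le C\phi(v)$.

Consider the closed convex cone generated by the pairs $(u\nu^T,\ v\mapsto\phi(u)|\nu^Tv|)$, with uniform convergence on the unit sphere in the second entry. Approximating the jump integrals by finite sums shows that it contains $(Dg(\Omega),q_g)$. It therefore contains the expectation of this pair. Testing against cutoff functions that increase to one gives $\mathbb E\,Dg(\Omega)=Df(\Omega)=T$. This proves (6). ∎

## B Proof of Theorem 1

By Lemma 1 it suffices to study pinned problems. We treat $\ell_1^n$ first and then increase the number of training nodes from two to six.

**Step 1: the $\ell_1$ norm, and two nodes.** For $\ell_1^n$, Algorithm 1 with $u_k=\nu_k=e_k$ has $C=1$. Hence $N_\phi(M)\le M^n$.

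For the lower bound let $m=M-2^n\ge2$. Pin nodes at the diagonal points $(t,\dots,t)$, $1\le t\le m$, and at the corners of $[0,m+1]^n$. For each $z\in\{1,\dots,m\}^n$ add a free node. Join it to every diagonal point with weight one. Join it to the corners with total weight $m-1$, distributed by the product measure whose $k$th coordinate is $m+1$ with probability $(z_k-1)/(m-1)$. In coordinate $k$, its neighbours have weight $m-1$ on each side of $z_k$ and weight one at $z_k$. Its unique optimal value is therefore $z$, which gives $m^n$ clusters.

Now let $\phi$ be arbitrary and $M=2$. The map $x\mapsto\min\{d(x,a_1),d(a_1,a_2)\}$ is 1-Lipschitz into an interval isometric to the segment $[a_1,a_2]$. Rounding to its endpoints as in (4) gives $N_\phi(2)\le2$.

**Step 2: three nodes.** A point $x$ lies *between* $b$ and $c$ if $d(b,x)+d(x,c)=d(b,c)$. A *median* of a triple lies between each two of its points.

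**Lemma 4.** *Let $F$ and the maps $\pi$ be as in Lemma 2(2). Let $K$ be a convex set such that $\pi(K\cap Z)\subseteq K$ almost surely, for every $Z$. Then every triple in $F\cap K$ has a median in $F\cap K$.*

*Proof.* All medians below are taken in $F\cap K$. Suppose that $a,b,c$ is a triple of least perimeter without one. Its triangle inequalities are strict.

Only $b$ lies both between $b,a$ and between $b,c$. For another such point $m$, the triple $a,m,c$ would have smaller perimeter, and its median would be a median of $a,b,c$.

Let $x\in F\cap K$ lie between $b$ and $c$. Either $d(a,x)=d(a,c)+d(c,x)$, or the triple $a,b,x$ has smaller perimeter. In the second case its median must be $b$, so $d(a,x)=d(a,b)+d(b,x)$. With $\theta=d(b,x)/d(b,c)$, both cases give

$$d(a,x)\ge(1-\theta)\,d(a,b)+\theta\,d(a,c),\quad\text{strictly if }0<\theta<1.\tag{7}$$

Let $x,y,z$ be the images under $\pi$ of the midpoints of $[b,c]$, $[a,c]$, $[a,b]$. By (5), $x$ lies between $b$ and $c$ almost surely, and $\mathbb E\theta=1/2$. By (5) and convexity of $\phi$, we have $\mathbb E\,d(a,x)\le(d(a,b)+d(a,c))/2$. So (7) forces $x$ to be $b$ or $c$, each with probability $1/2$. The same holds for $y$ and $z$ and their endpoints.

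Let $p=\Pr(x=y=c)$. Then also $\Pr(x=b,\,y=a)=p$, and
$$p\,d(a,b)+(\tfrac12-p)\big(d(b,c)+d(a,c)\big)=\mathbb E\,d(x,y)\le\tfrac12d(a,b).$$
The strict triangle inequality gives $p=1/2$. Thus $x=c$ exactly when $y=c$. Similarly, $x=b$ exactly when $z=b$, and $y=a$ exactly when $z=a$. Now $x=c$ implies $y=c$, then $z=b$, then $x=b$. This is a contradiction. ∎

Suppose $N_\phi(3)<\infty$. Lemma 4 with $K=X$ shows that every triple in $X$ has a median. Take three pairwise intersecting balls with centres $a_i$ and radii $r_i$, and let $m$ be a median of the centres. The excesses $\eta_i=d(m,a_i)-r_i$ satisfy $\eta_i+\eta_j\le0$ for $i\ne j$. If some $\eta_i$ is positive, move $m$ by $\eta_i$ towards $a_i$. The resulting point lies in all three balls.

Hansen and Lima [14] proved that a finite-dimensional real normed space in which any three pairwise intersecting closed balls have a common point is Hanner. Hence $M^*=3$ for every space that is not Hanner.

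**Step 3: four nodes.** For metric spaces with four marked points, write $Y\to Y'$ if some 1-Lipschitz map carries each marked point to its counterpart. Write $Y\leftrightarrow Y'$ if there are such maps in both directions.

The set $\{1,2,3,4\}$ has seven splits into two nonempty parts. Give the split separating $i$ from the rest a length $l_i\ge0$, and give $ij|km$ a length $\alpha_{ij|km}\ge0$. Collect these lengths in a vector $p$. Let $Q(p)\subset\ell_1^7$ be the box with these side lengths. Mark four vertices $s_i$ so that, in each coordinate, the two parts of the split occupy opposite ends.

The *core* is the three-dimensional box on which each $l_i$-coordinate is at the end shared by three marked points. *Leg* $i$ is the segment of length $l_i$ from the core to $s_i$. Let $S(p)$ be the union of the core and the four legs.

Put $d_{ij}=\|s_i-s_j\|_1$ and $W=\sum l_i+2\sum\alpha_{ij|km}$. Then

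$$2\alpha_{ij|km}=W-d_{ij}-d_{km},\qquad2l_i=\sum_jd_{ij}-W.\tag{8}$$

We also write $S(\mathbf d,W)$ for $S(p)$, where $\mathbf d=(d_{ij})$. A pair $(\mathbf d,W)$ is *admissible* if the expressions (8) are non-negative. We need four facts.

**(i)** *If some $\alpha_{ij|km}$ is zero, then $S(p)$ is injective: every 1-Lipschitz map into it from a subset of a metric space has a 1-Lipschitz extension to the whole space.*

In this case $S(p)$ is an $\ell_1$ rectangle with legs at its corners. This is the tight span of four points, which is injective [15].

**(ii)** *$Q(p+p')\leftrightarrow Q(p)\oplus_1Q(p')$ and $Q(p)\leftrightarrow S(p)$.*

For the first claim, split each coordinate interval in two, and add coordinates to go back. For the second, one direction is inclusion. For the other we attach the legs one at a time. Let $S'$ be the core with some legs other than leg $i$, and let $t\in[0,l_i]$ be a further coordinate. Measure the coordinates of $S'$ from its $i$th corner, so that they are non-negative. Apply
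$$(u,t)\mapsto\big((u-t)_+,(t-u)_+\big)$$
to each coordinate $u$ in turn, leg coordinates first. This map is 1-Lipschitz in $\ell_1$. The composition fixes the marked points and sends $S'\oplus_1[0,l_i]$ into $S'$ with leg $i$ attached.

**(iii)** *If both pairs are admissible, $\mathbf d\ge\mathbf d'$ and $W\ge W'$, then $S(\mathbf d,W)\to S(\mathbf d',W')$.*

By (8), lowering $W$ by $2\varepsilon$ replaces a summand with three core sides $\varepsilon$ by one with four legs $\varepsilon$. Lowering $d_{12}$ by $2\varepsilon$ replaces $l_1=l_2=\varepsilon$ by $\alpha_{12|34}=\varepsilon$. In both replacements no marked distance increases, and the new space $S$ is injective. So (i) and (ii) give the required map whenever $p$ dominates the removed summand.

If $p$ and $p'$ have positive entries, we can follow the segment between them by finitely many small moves of these kinds. In general, add $\eta$ to all entries of both and let $\eta\to0$, using the Arzelà–Ascoli theorem.

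**(iv)** *Let $Y$ be a normed space with $Y\to S(\mathbf d,W)$. If $(\mathbf d',W)$ is admissible and $d_{ij}\le d'_{ij}\le d(a_i,a_j)$ for its marked points $a_i$, then $Y\to S(\mathbf d',W)$.*

By (8) we can raise the distances one at a time and stay admissible. Suppose $d_{12}$ increases by $2\varepsilon>0$, so that $\varepsilon\le\alpha_{12|34}$. Let $R$ be the slice of the core at distance $\varepsilon$ from the face carrying legs 1 and 2. It divides $S(\mathbf d,W)$ into closed parts $S_-$ and $S_+$ with intersection $R$, where $S_-$ contains legs 1 and 2.

The space $S(\mathbf d',W)$ consists of $S_+$ and two new legs of lengths $l_1+\varepsilon$ and $l_2+\varepsilon$ at opposite corners of $R$. The union $H$ of $R$ and these legs is injective by (i).

Let $\psi:Y\to S(\mathbf d,W)$ be the given map and $Y_\pm=\psi^{-1}(S_\pm)$. Keep $\psi$ on $Y_-\cap Y_+$ and send $a_1,a_2$ to the new tips. This partial map is 1-Lipschitz, because the new tips have the same distances to points of $R$ as the old ones, and $d(a_1,a_2)\ge d'_{12}$. Extend it to a 1-Lipschitz map $Y_-\to H$ and use $\psi$ on $Y_+$. Every segment from $Y_-$ to $Y_+$ meets their intersection, so the combined map is 1-Lipschitz.

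**Lemma 5.** *Every Hanner space $Y$ with four marked points satisfies $Y\leftrightarrow S(p)$ for some $p$.*

*Proof.* We use induction on the construction of $Y$. For $Y=\mathbb R$, each gap between consecutive marked points defines a split. Clipping to the gaps and summing give $Y\leftrightarrow Q(p)$. The operation $\oplus_1$ is covered by (ii).

Let $Y=Y'\oplus_\infty Y''$, with $Y'\leftrightarrow S(\mathbf d',W')$ and $Y''\leftrightarrow S(\mathbf d'',W'')$. The marked distances in $Y$ are $\mathbf d=\max(\mathbf d',\mathbf d'')$. Put
$$W=\max\{W',\ W'',\ d_{12}+d_{34},\ d_{13}+d_{24},\ d_{14}+d_{23}\}.$$
This pair is admissible by (8) and the triangle inequality. By (iii), $S(\mathbf d,W)$ maps to both $Y'$ and $Y''$, and hence to $Y$.

Conversely, if $W$ is one of the last three terms, then (i) gives $Y\to S(\mathbf d,W)$. Otherwise we may assume $W=W'$. Then $Y\to Y'\to S(\mathbf d',W)$, and (iv) gives $Y\to S(\mathbf d,W)$. ∎

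Map a pinned minimizer into $S(p)$. Round each of the seven coordinates to an endpoint by a random threshold, and map back to $Y$. By (4) the expected GTV does not increase. Only the eight core corners and the four tips can occur. Hence $N_\phi(4)\le12$ for every Hanner norm.

**Step 4: five nodes.** We first give an obstruction in $\ell_1^3\oplus_\infty\mathbb R$. Let
$$b_1=(0,0,0),\quad b_2=(0,1,1),\quad b_3=(1,0,1),\quad b_4=(1,1,0).$$
Put $a_i=(b_i,0)$ for $i\le4$ and $a_5=(b_1,2)$. Suppose this tuple is $(B,1)$-compressible, and take $F,\pi$ from Lemma 2(2). Let
$$K=\{(p,1):p\ge0,\ p_1+p_2+p_3=1\}.$$

Fix $x=(p,1)\in K$ and write $\pi x=(q,s)$. For $i\le4$ we have $d(x,a_i)=\|p-b_i\|_1$, and these four distances sum to 6. On the other hand,
$$6\le\sum_{i\le4}\|q-b_i\|_1\le\sum_{i\le4}d(\pi x,a_i),$$
and the first inequality is strict unless $q\in[0,1]^3$. By (5), almost surely $q\in[0,1]^3$ and $d(\pi x,a_i)=\|q-b_i\|_1$, with expectation $\|p-b_i\|_1$. On the cube, $\|q-b_1\|_1+\|q-b_{k+1}\|_1=2+2q_k$. Hence $\mathbb Eq=p$.

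Next, $d(\pi x,a_5)\ge\|q\|_1$, while $\mathbb E\,d(\pi x,a_5)\le1=\mathbb E\|q\|_1$. Thus $\pi x$ is at distance $\|q\|_1$ from both $a_1$ and $a_5$. Since $d(a_1,a_5)=2$, this distance is at least one. Its mean is one, so $\|q\|_1=1$ and $s=1$. We have shown $\pi x\in K$.

Since $\mathbb Eq=p$, the three vertices $(e_k,1)$ of $K$ are fixed and so belong to $F$. They have no median in $K$, because the only median of $e_1,e_2,e_3$ in $\ell_1^3$ is the origin. This contradicts Lemma 4.

Every Hanner space that is not block-max contains a 1-complemented copy of $\ell_1^3\oplus_\infty\mathbb R$. Indeed, by induction we may assume that both summands in its last construction step are block-max. That step must then be $\oplus_\infty$, and one summand is not an $\ell_\infty$ space. This summand has at least three blocks, or two blocks of which one has dimension at least two. As $\ell_\infty^2=\ell_1^2$, it contains a 1-complemented $\ell_1^3$. The other summand supplies $\mathbb R$. With Step 3 and Lemma 1(3), this gives $M^*=5$.

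For block-max spaces we use [6, Theorem 4], which states the following. Take a graph with edge weights, edge lengths and at most five terminals. Its nodes can be partitioned into at most 30 parts, separating the terminals, with a semimetric on the parts that has two properties. It preserves the shortest-path distances between terminals, and the weighted sum of edge lengths does not increase.

Apply this to each component, with the edge lengths of a pinned minimizer in $\ell_\infty^k$ and zero-length edges contracted. Sending the terminal parts to the $a_i$ is 1-Lipschitz. This map extends coordinate by coordinate to all parts, giving a minimizer with boundedly many values. For a block-max norm the pinned problem separates over the blocks. Hence $N_\phi(5)<\infty$.

**Step 5: six nodes.** A block-max space other than $\ell_1^n$ has a block of dimension at least three, so it contains a 1-complemented $\ell_\infty^3$. Suppose the six points $(\frac12,\frac12,\frac12)\pm e_j$ of $\ell_\infty^3$ are $(B,C)$-compressible, and apply Lemma 3.

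Every point of a face of $\Omega$ is at distance $1/2$ from the pinned point beyond that face. Hence $f_j\ge(3-C)/2$ on the face $x_j=1$, and $f_j\le(C-1)/2$ on the face $x_j=0$. This gives $\operatorname{tr}T\ge3(2-C)$.

The average of $|\nu^Tv|$ over $v\in\{\pm1\}^3$ is at least $\|\nu\|_1/2$. By convexity and symmetry it suffices to check $\nu=(1,1,1)$, where equality holds. Averaging (6) over these $v$ gives
$$\operatorname{tr}T'\le\sum_k\|u_k\|_\infty\|\nu_k\|_1\le2(C+\varepsilon).$$
Letting $\varepsilon\to0$, we obtain $3(2-C)\le2C$, that is, $C\ge6/5$. With Step 4, this gives $M^*=6$ and completes the proof. ∎

## C Proof of Theorem 2

Section 3 shows $P(\phi)\le\gamma(\phi)$. For the converse, let $C>P(\phi)$ and let $a$ list the points of a finite $\delta$-net of $\partial\Omega$. By Lemma 1(2), $a$ is $(B,C)$-compressible for some $B$.

The map $f$ of Lemma 3 satisfies $d(f(x),x)\le(C+1)\delta$ on $\partial\Omega$. Hence $\phi(Te_j-e_j)\le2(C+1)\delta$ for each $j$. For small $\delta$ and $\varepsilon$, the matrix $T'$ in (6) is therefore invertible, and
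$$I=\sum_k\big(T'^{-1}u_k\big)\nu_k^T.$$
This is a decomposition (3) with constant at most $\|T'^{-1}\|_{\phi\to\phi}\,(C+\varepsilon)$. As $\delta,\varepsilon\to0$ we have $T'\to I$, so $\gamma(\phi)\le C$. ∎
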